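# The Price of Stability in Spiking Neural Networks With Positive Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expressive power of the affine spiking neural networks of Neuman, Dold and Petersen, whose synaptic weights are all positive. These networks are stable because their spiking layers never amplify a perturbation of spike times. All amplification takes place in the encoder and the decoder, and we call its total the *gain*. We show that the gain decides whether the model can compete with deep feedforward networks.

With a gain that is polynomial in the input dimension $d$ and the inverse accuracy, and independent of depth, affine spiking networks emulate every ReLU network or Boolean circuit that approximates a Lipschitz function. The cost in size is polynomial for polylogarithmic depth and quasi-polynomial in general. With small gain, networks of moderate size cannot detect high-order correlations, however deep they are. Consequently, there is a concave $1$-Lipschitz function that is approximated with gain $1$ by one very large neuron, and with gain $O(d^2)$ by a network of polynomial size, but requires $\exp(d^{\Omega(\alpha)})$ synapses at gain $d^{2/3-\alpha}$. This lower bound is unconditional and holds for all depths, positive weights and delays.

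## 1 Introduction

Spiking neural networks (SNNs) [20] are studied as an energy-efficient alternative to conventional deep networks. In time-to-first-spike coding, each neuron fires once, and the time of its spike carries the information. A basic difficulty is that inhibition can make spike times jump or vanish under small changes of the parameters.

Neuman, Dold and Petersen [23] removed this difficulty by allowing only positive synaptic weights and adding an affine encoder and decoder. Their *affine SNNs* have a Lipschitz constant in the parameters that grows only linearly with depth, so that depth enters the generalization bounds only logarithmically. Their approximation results, however, use graphs of depth at most two. They place the model between shallow and deep ReLU networks, and they ask for spiking architectures that are stable and yet approximate as well as deep feedforward networks.

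There is a natural reason to doubt that affine SNNs can do this. Every spike time is a monotone, concave, nonexpansive function of the input spike times. A neuron can take a minimum or an average, but it cannot take a maximum or restore a weakened signal. If a conjunction is computed by averaging, the separation between "true" and "false" is halved. A gate-by-gate emulation of a deep computation therefore produces exponentially small time differences. The decoder must amplify them, and stability is lost.

We measure this amplification by the *gain* $\Gamma$, the product of the $\ell^\infty$ operator norms of the encoder and the decoder. We prove the following.

1. **Small gain hides high-order correlations, at every depth** (Theorem 3.1). A network with $M$ synapses has nearly the same mean output on independent inputs and on inputs that are only $\mathrm{poly}(\Gamma,\log M)$-wise independent.
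2. **Polynomial gain suffices for deep computation** (Theorem 4.1). Every Boolean circuit on $d$ inputs is emulated with gain $8(d+1)$, whatever its size and depth. This gain is optimal up to a constant. Lipschitz functions on $[0,1]^d$ are approximated to accuracy $\varepsilon$ with gain $O(d^2\varepsilon^{-3})$. The size is at most quasi-polynomial in that of the circuit or ReLU network being emulated.
3. **Size and gain obey a stretched-exponential trade-off** (Theorem 5.1). For a concave template-matching function, gain $O(d^2)$ permits polynomial size, while gain $d^{2/3-\alpha}$ forces size $\exp(d^{\Omega(\alpha)})$.

Thus the amplification needed to do without inhibition is polynomial in the input dimension. It need not grow with depth, and it cannot be made dimension-free.

### 1.1 Related work

**Spiking neural networks.** ReLU networks can be emulated by SNNs with signed weights [24, 26]. For positive weights, Singh, Montúfar and Kutyniok [25] write a spike time as a minimum over causal sets and show that the number of causal regions can grow exponentially with depth. Dold and Petersen [6] bound approximation errors through the number of causal pieces. Writing a ReLU network as a difference of convex networks is standard [30], but the Lipschitz constants of the two parts can grow exponentially with depth.

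**Linear programs and bounded independence.** Hertrich and Loho [14] obtain lower bounds for monotone and input-convex networks from extension complexity [29]. They identify subtraction, which an affine decoder performs, as the obstacle to going further. Approximating nonnegative factors by simple nonnegative functions is the method of [4, 17]. Codes serve as hard instances for related methods in [11, 15].

The work closest to Section 3 is the recent preprint [8], which derives exponential lower bounds for linear and semidefinite formulations from bounded independence. We claim no priority for that principle, and no improvement on [8] as a statement about linear programs. Since a decoder subtracts and amplifies, we need a two-sided estimate for expectations with a polynomial rate, and we prove it directly. Theorem 3.1 is also an analogue of Braverman's theorem for constant-depth circuits [3], with no dependence on depth.

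**Interactive proofs.** Networks of minima and averages correspond to public-coin proof systems with a space-bounded verifier [5]. Section 4 uses the sum-check protocol [19], in the layer-by-layer form of Goldwasser, Kalai and Rothblum [12], with parameters like those of Fortnow and Lund [9]. These protocols are not new. Our contribution there is to run them on excitatory neurons with analog inputs, at a gain independent of the circuit. Charging for misreported inputs is reminiscent of rational proofs [1]. For passing between circuits and networks on continuous domains, see [28].

## 2 Notions of spiking neural networks

We recall the model of [23], with scalar output. Throughout, $C$ and $c$ denote positive universal constants whose values may change, and logarithms are natural.

**Definition 2.1.** A *positive SNN* is a finite directed acyclic graph without isolated nodes, in which each edge, or *synapse*, $e=(u,v)$ has a weight $\mathsf w_e>0$ and a delay $\tau_e\ge0$. Given spike times at the nodes without incoming edges, every other node $v$ spikes at the unique time $t_v$ with
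$$\sum_{e=(u,v)}\mathsf w_e\,(t_v-t_u-\tau_e)_+=1. \tag{2.1}$$
An *affine SNN* $\Psi$ sets the input spike times to $W_{\rm in}x+b_{\rm in}$, where $x\in\mathbb R^d$. Its realization is $\mathsf R(\Psi)(x)=W_{\rm out}t_{\rm out}+b_{\rm out}$, where $t_{\rm out}$ lists the spike times at the nodes without outgoing edges. Its *size* is the number of its nonzero parameters, which is at least the number of synapses.

**Definition 2.2.** Let $\Lambda$ be the largest $\ell^1$ norm of a row of $W_{\rm in}$. The *gain* of $\Psi$ is
$$\Gamma(\Psi):=\Lambda\,\|W_{\rm out}\|_{\ell^1}.$$

The gain measures timing precision. For $x\in[0,1]^d$, the longest window in which an input neuron fires has length $\Lambda$. Errors of size $\eta$ in the output spike times can change the realization by $\eta\|W_{\rm out}\|_{\ell^1}$. Worst-case accuracy $\varepsilon$ therefore requires resolving a fraction $\varepsilon/\Gamma$ of the coding window. The gain is at most the Lipschitz constant given in [23, Theorem 3.1].

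## 3 Limitations of affine SNNs with small gain

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A random element of $\mathbb T^d$ or $\{0,1\}^d$ is *$T$-wise uniform* if any $T$ of its coordinates are independent and uniform. Functions on $\mathbb T$ are applied to vectors coordinatewise.

**Theorem 3.1.** *Let $\Psi$ be an affine SNN with input dimension $d$, gain $\Gamma$ and $M$ synapses. Let $2\le T\le d$.*

*(i) Let $\psi\colon\mathbb T\to[0,1]$ be of class $C^2$. If $\theta$ is uniform and $\theta'$ is $T$-wise uniform on $\mathbb T^d$, then*
$$\big|\mathbb E\,\mathsf R(\Psi)(\psi(\theta))-\mathbb E\,\mathsf R(\Psi)(\psi(\theta'))\big|\le C\,(1+\|\psi''\|_\infty)\,\Gamma\,\frac{\log^{11/3}(MT)}{T^{2/3}}.$$

*(ii) If $b$ is uniform and $b'$ is $T$-wise uniform on $\{0,1\}^d$, then*
$$\big|\mathbb E\,\mathsf R(\Psi)(b)-\mathbb E\,\mathsf R(\Psi)(b')\big|\le C\,\Gamma\,\frac{\log^{11/6}(MT)}{T^{1/3}}.$$

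Neither the depth, the synaptic weights nor the delays appear in these bounds. The proof, given in Appendix A.3, rests on two lemmas. The first expresses the gap between a spike time and its tangent plane as a short sum of nonnegative products. It is proved in Appendix A.1.

**Lemma 3.2.** *Let $V(x)$ be the spike time of a neuron in an affine SNN with $M$ synapses, and let $\Lambda$ be as in Definition 2.2. There are Borel maps $a\colon[0,1]^d\to\mathbb R^d$ and $F_j,G_j\colon[0,1]^d\to[0,1]$ such that, for all $x,y\in[0,1]^d$, we have $\|a(y)\|_{\ell^1}\le\Lambda$ and*
$$V(y)+\langle a(y),x-y\rangle-V(x)=2\Lambda\sum_{j=1}^{2M}F_j(x)G_j(y). \tag{3.1}$$

Let $\mu$ be the uniform distribution on $\mathbb T^d$. Write $P_sF(\theta)=\mathbb E\,F(\theta+\sqrt s\,Z)$, where $Z$ is a standard Gaussian vector. A function has *degree at most $m$* if it is a sum of functions that each depend on at most $m$ coordinates.

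**Lemma 3.3.** *There is a universal constant $C_0$ with the following property. Let $k\ge2$ be an integer and let $s\in(0,1]$. There is an integer $1\le m\le C_0k^{11/2}s^{-3/2}$ such that, for every $d$ and every Borel function $F\colon\mathbb T^d\to[0,1]$, some real $q\in L^4(\mu)$ of degree at most $m$ satisfies*
$$\|P_sF-q^2\|_{L^2(\mu)}\le10e^{-k}.$$

A proof is given in Appendix A.2. To see how the lemmas combine, suppose that the two input distributions had a coupling $(x,y)$ with $\mathbb E[x\mid y]\approx y$ and $\mathbb E[y\mid x]\approx x$. Concavity would then show that $V$ has nearly the same mean under both. Such a coupling need not exist, but a *signed* one does. Lemma 3.3 shows that it is almost nonnegative on products of nonnegative functions, and by Lemma 3.2 this is enough.

## 4 Expressivity of affine SNNs with polynomial gain

Our Boolean circuits have arbitrary gates with two inputs, and their size counts the inputs. For $S\ge16$ and $1\le D\le S$, put
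$$Q(S,D):=S^{\,C(1+\log D/\log\log S)}.$$
This is polynomial in $S$ when $D\le(\log S)^{O(1)}$, and is always at most $S^{O(\log S/\log\log S)}$.

**Theorem 4.1.** *Let $S\ge16$ and $1\le D\le S$.*

*(i) Let $\phi\colon\{0,1\}^d\to\{0,1\}$ have a circuit of size at most $S$ and depth at most $D$. There is an affine SNN of size at most $Q(S,D)$ and gain at most $8(d+1)$ that approximates $\phi$ within $1/S$ on $\{0,1\}^d$.*

*(ii) Let $f\colon[0,1]^d\to[0,1]$ be $1$-Lipschitz for the $\ell^\infty$ norm, and let $N\in\mathbb N$ with $dN\le S$. Suppose that a circuit of size at most $S$ and depth at most $D$ maps each $y\in\{0,\dots,N\}^d$, written in binary, to a number $\hat f(y)\in\{0,\dots,N\}$ with $|\hat f(y)/N-f(y/N)|\le1/N$. There is an affine SNN $\Psi$ of size at most $Q(S,D)$ such that*
$$\Gamma(\Psi)\le16d^2N^3\qquad\text{and}\qquad\sup_{[0,1]^d}|\mathsf R(\Psi)-f|\le4/N.$$

*In both cases, the depth and the absolute values of all parameters are at most $S^C$, and all synaptic weights are at least $S^{-C}$.*

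The proof is given in Appendix A.4. Each layer of the circuit is stored in an error-correcting code, with a neuron for every possible value of every code symbol. Neurons that stand for true statements fire on time, and the others fire late. The code ensures that, when a late neuron averages its inputs, almost all of those inputs are late. The separation therefore decays by a factor of at most two over the entire computation.

**Corollary 4.2.** *Let $f$, $N$ and $S$ be as in Theorem 4.1(ii). In place of the circuit, suppose that a ReLU network with $L$ layers, at most $S$ neurons and weights, and parameters bounded by $2^S$ approximates $f$ uniformly within $1/(4N)$. Then the conclusions of Theorem 4.1(ii) hold with $D=L$.*

This is also proved in Appendix A.4. All parameters lie in polynomial ranges, so [23, Theorems 3.6 and 4.3] give a Lipschitz constant $S^{O(1)}$ in the parameters and a sample complexity that is nearly linear in the size.

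**Remark 4.3.** The gain in Theorem 4.1(i) is optimal up to a constant, even for networks of unlimited size. Let $y^i$ be $y\in\{0,1\}^d$ with bit $i$ flipped. By (3.1), every spike time satisfies $\sum_i(V(y^i)-V(y))_+\le\Lambda$. Averaging over $y$ gives $\mathbb E\sum_i|\mathsf R(\Psi)(y^i)-\mathsf R(\Psi)(y)|\le2\Gamma$. Approximating parity within $1/4$ therefore requires $\Gamma\ge d/4$.

## 5 The trade-off between size and gain

Parity needs a large gain because it oscillates. We now consider a target with no such obstruction. For a set of templates $\mathcal C\subset\{0,1\}^d$, define
$$f_{\mathcal C}(x):=\min\Big\{\frac1{100},\ \min_{w\in\mathcal C}\frac1d\|x-w\|_{\ell^1}\Big\},\qquad x\in[0,1]^d.$$
Each term is affine on the cube. Hence $f_{\mathcal C}$ is concave, and it is $1$-Lipschitz even for the norm $\frac1d\|\cdot\|_{\ell^1}$.

**Theorem 5.1.** *For infinitely many $d$, there are a linear code $\mathcal C\subset\{0,1\}^d$ and a distribution $\mathcal D$ on $[0,1]^d$ with the following properties.*

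*(i) For every $\varepsilon>0$, the function $f_{\mathcal C}$ is uniformly approximated within $\varepsilon$ by an affine SNN of gain $1$ with one non-input neuron.*

*(ii) For every $\varepsilon\in(0,1)$, it is uniformly approximated within $\varepsilon$ by an affine SNN of gain at most $Cd^2\varepsilon^{-3}$ and size at most $(d/\varepsilon)^C$, and also by a ReLU network of size at most $(d/\varepsilon)^C$.*

*(iii) Every affine SNN $\Psi$ with $\mathbb E_{\mathcal D}|\mathsf R(\Psi)-f_{\mathcal C}|\le1/400$ has at least*
$$\frac1d\exp\Big(c\,\big(d^{2/3}/\Gamma(\Psi)\big)^{3/11}\Big)$$
*synapses.*

A proof is given in Appendix A.5. Part (iii) concerns the average error under one fixed distribution, so it also bounds the risk that any learning algorithm can achieve with such networks. Since $2/3>1/2$, it covers encoders whose rows have bounded Euclidean norm, combined with decoders of bounded $\ell^1$ norm.

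## 6 Discussion

Positive weights do not confine affine SNNs to shallow computation. With polynomial gain and polynomially bounded parameters, they match deep ReLU networks on Lipschitz targets, up to a quasi-polynomial increase in size. With dimension-free gain they do not, even on targets that they can approximate at that gain.

Three questions remain open.

1. We locate the gain needed for polynomial size in Theorem 5.1 only between $d^{2/3-o(1)}$ and $d^2$. The exponent $2/3$ comes from Lemma A.1. Its natural improvement to $1$ corresponds to a conjecture of Mendel and Naor [21] that was recently disproved [13].
2. We do not obtain polynomial size for circuits of polynomial depth. The logarithmic-space verifier of [12] does not directly give this, because its messages are long and our networks need one neuron for each possible message.
3. Our networks are explicit constructions with large constants. We make no claim that gradient-based training finds them.

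## Appendix A: Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Lemma 3.2

For a synapse $e=(u,v)$, put $z_e(x)=t_v(x)-t_u(x)-\tau_e$, and write $z_\pm=\max\{\pm z,0\}$. We define vectors $a_v(y)$ in topological order and set
$$\Delta_v(x,y)=t_v(y)+\langle a_v(y),x-y\rangle-t_v(x).$$
For an input neuron, $a_v$ is the corresponding row of $W_{\rm in}$, so that $\Delta_v=0$.

For any other neuron $v$, let $I$ be the nonempty set of incoming synapses with $z_e(y)>0$, and let $I'$ be the set of remaining incoming synapses. Put $p_e=\mathsf w_e/\sum_{e'\in I}\mathsf w_{e'}$ and $a_v(y)=\sum_{e=(u,v)\in I}p_ea_u(y)$. This is a convex combination, so $\|a_v(y)\|_{\ell^1}\le\Lambda$.

Applying (2.1) at $x$ and at $y$, and using $z_+=z+z_-$, we obtain
$$\sum_{e\in I}p_e\big(z_e(y)-z_e(x)\big)=\sum_{e\in I}p_ez_e(x)_-+\sum_{e\in I'}p_ez_e(x)_+.$$
The left side equals $\Delta_v-\sum_{e=(u,v)\in I}p_e\Delta_u$. By induction, $\Delta_v$ is a linear combination of the $2M$ continuous functions $z_e(x)_\pm$, whose coefficients are nonnegative Borel functions of $y$. In particular,
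$$0\le\Delta_v(x,y)\le\Delta_v(x,y)+\Delta_v(y,x)=\langle a_v(y)-a_v(x),x-y\rangle\le2\Lambda.$$
Discard the functions $z_e(\cdot)_\pm$ that vanish on the cube, and rescale the others to have maximum $1$. Evaluating at a maximizer shows that each coefficient is then at most $2\Lambda$. This gives (3.1). ∎

### A.2 Proof of Lemma 3.3

All $L^p$ norms refer to $\mu$. Let $E_i$ denote averaging over coordinate $i$, and let $\mathcal N=\sum_i(I-E_i)$. This operator multiplies the character $e^{i\langle n,\theta\rangle}$ by the number of nonzero entries of $n\in\mathbb Z^d$. We write $u=\sum_{l=0}^du_l$ for the decomposition into its eigenspaces. The corresponding projections are polynomials in the $E_i$, so they are bounded on every $L^p$. Let $\mathcal P_m$ be the closed subspace of complex $L^4$ consisting of functions of degree at most $m$.

The next lemma is the dual form of a heat-smoothing estimate of the kind found in [7, 21], and the sector in its proof is that of [18]. We include the argument.

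**Lemma A.1.** *For bounded $u$, $m\in\mathbb N$ and $0<\delta\le6$,*
$$\operatorname{dist}_{L^4}\big(e^{-\delta\mathcal N}u,\mathcal P_m\big)\le\exp\big(-m(\delta/6)^{3/2}\big)\,\|u\|_4.$$

*Proof.* We first show that $\|e^{-w\mathcal N}u\|_4\le\|u\|_4$ for $|\arg w|\le\pi/3$. With $w=re^{i\varphi}$ and $v=e^{-w\mathcal N}u$,
$$\frac{d}{dr}\|v\|_4^4=-4\operatorname{Re}\Big(e^{i\varphi}\sum_j\mathbb E\big[(I-E_j)v\cdot\bar v|v|^2\big]\Big).$$
The $j$-th expectation is $\frac12\mathbb E[(a-b)(\bar a|a|^2-\bar b|b|^2)]$, where $a$ and $b$ are the values of $v$ before and after resampling coordinate $j$. Put $\omega=a-b$ and $\zeta=b+\lambda\omega$. Then
$$(a-b)(\bar a|a|^2-\bar b|b|^2)=\int_0^1\big(2|\bar\zeta\omega|^2+(\bar\zeta\omega)^2\big)\,d\lambda.$$
The integrand lies in the convex cone $|\arg|\le\pi/6$. Hence the derivative is nonpositive for $|\varphi|\le\pi/3$.

Now let $G(w)$ be the class of $e^{-w\mathcal N}u$ in the Banach space $L^4/\mathcal P_m$. It is a polynomial in $z=e^{-w}$ that is divisible by $z^m$. Every $z$ with $|z|=e^{-2}$ comes from some $w$ in the sector, since $\pi<2\sqrt3$. The maximum principle for $z^{-m}G$ therefore gives
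$$\|G(w)\|\le(e^2|z|)^m\|u\|_4\le e^{-m}\|u\|_4\qquad\text{for }\operatorname{Re}w\ge3.$$
Consider $G(w)\exp(m(w/6)^{3/2})$ on the region $|w|\le6$, $|\arg w|\le\pi/3$. On the two rays, the exponential has modulus $1$. On the arc, it has modulus at most $e^m$, and $\operatorname{Re}w\ge3$. The product is thus bounded by $\|u\|_4$ on the boundary, and hence at $w=\delta$. ∎

*Proof of Lemma 3.3.* Put $A=\max\{F,e^{-k}\}$, $g=P_sA$, $h=\sqrt g$ and $R=4\sqrt{k/s}$. Then $g$ is smooth, $e^{-k}\le g\le1$, and $|g-P_sF|\le e^{-k}$.

*Step 1: derivatives of $h$.* We use the Hilbert–Schmidt norm on tensors. Differentiate the identity
$$g(\theta+z)=\mathbb E\Big[A(\theta+\sqrt sZ)\exp\big(\langle z,Z\rangle/\sqrt s-|z|^2/(2s)\big)\Big]$$
at $z=0$. For a symmetric $j$-tensor $\sigma$ of norm $1$, this gives
$$\langle\nabla^jg(\theta),\sigma\rangle=s^{-j/2}\,\mathbb E\big[A(\theta+\sqrt sZ)H_\sigma(Z)\big],$$
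where $H_\sigma$ is a Hermite polynomial of degree $j$ with $\mathbb EH_\sigma^2=j!$. Gaussian hypercontractivity [16, Chapter 5] states that $(\mathbb E|H_\sigma|^k)^{1/k}\le(k-1)^{j/2}\sqrt{j!}$. Since $0\le A\le1$, Hölder's inequality yields
$$\|\nabla^jg\|\le g^{1-1/k}(k/s)^{j/2}\sqrt{j!}\le e\,g\,(R/4)^j\,j!.$$

Fix $\theta$. On formal Taylor series at $\theta$, the norm $\|v\|_*=\sum_jR^{-j}\|\nabla^jv(\theta)\|/j!$ is submultiplicative. Indeed, Taylor coefficients multiply by symmetrized tensor products, and symmetrization is an orthogonal projection. For $v=g/g(\theta)-1$ we have $\|v\|_*\le e/3<1$. Moreover, $h=\sqrt{g(\theta)}\sum_l\binom{1/2}{l}v^l$ near $\theta$, and $\sum_l|\binom{1/2}{l}|=2$. Thus $\|\nabla^jh\|\le2\,j!\,R^j$ everywhere. By Parseval's identity,
$$\sum_{n\in\mathbb Z^d}|n|^{2j}|\hat h(n)|^2\le(2\,j!\,R^j)^2. \tag{A.1}$$

*Step 2: smoothing.* Put $\delta=1/(64k^2R^2)=s/(1024k^3)$, $U=e^{-\delta\mathcal N}$ and $r=(I-U)^kh$. The operator $U$ resamples each coordinate with probability $1-e^{-\delta}$, so it is a contraction on $L^\infty$. Hence $\|r\|_\infty\le2^k$. The Fourier multiplier of $I-U$ lies in $[0,\delta|n|^2]$, so (A.1) with $j=2k$ gives
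$$\|r\|_2\le2\delta^k(2k)!\,R^{2k}\le2\cdot16^{-k}.$$
It follows that $\|r\|_4\le(\|r\|_2\|r\|_\infty)^{1/2}\le\sqrt2\,e^{-k}$. Furthermore, $h-r=Uu$, where $u=\sum_{i<k}(I-U)^ih$ satisfies $\|u\|_\infty\le2^k$.

*Step 3: truncation.* Let $m=\lceil2k(6/\delta)^{3/2}\rceil\le C_0k^{11/2}s^{-3/2}$. Since $2^ke^{-2k}<e^{-k}$, Lemma A.1 gives $q\in\mathcal P_m$ with $\|Uu-q\|_4\le e^{-k}$. We may replace $q$ by its real part. Then $\|h-q\|_4\le3e^{-k}\le1$, and so
$$\|g-q^2\|_2\le\|h-q\|_4\,\|h+q\|_4\le9e^{-k}.$$
Together with $|g-P_sF|\le e^{-k}$, this proves the lemma. ∎

### A.3 Proof of Theorem 3.1

Let $\chi$ be the indicator of $[\pi,2\pi)\subset\mathbb T$. In case (ii), set $\psi=\chi$ and
$$\theta'_i=\pi b'_i+\varphi_i, \tag{A.2}$$
where the $\varphi_i$ are uniform on $[0,\pi)$ and independent of each other and of $b'$. Then $\theta'$ is $T$-wise uniform and $\chi(\theta')=b'$. In both cases, let $\nu$ be the law of $\theta'$, and put $X(\theta)=\psi(\theta)$.

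Choose $k=\lceil\log(MT)\rceil+1$ and $s=(4C_0k^{11/2}/T)^{2/3}$. By (3.1), the realization varies by at most $\Gamma$ on the cube, so the theorem is trivial if $s>1$. Otherwise, take $m$ from Lemma 3.3. Then $4m\le T$. Consequently, square-integrable functions of degree at most $2m$ have the same inner products under $\mu$ and $\nu$.

For bounded Borel functions $F$ and $G$, define the bilinear form
$$[F,G]:=\mathbb E_\nu\big[(P_sF)_{\le2m}\,G\big],$$
where the subscript denotes the orthogonal projection in $L^2(\mu)$ onto degree at most $2m$. The function $(P_sF)_{\le2m}$ is continuous, so it is defined at every point. The form has two properties.

(a) *If $F$ and $G$ take values in $[0,1]$, then $[F,G]\ge-10e^{-k}$.* Take $q$ from Lemma 3.3. Since $q^2$ has degree at most $2m$,
$$\|(P_sF)_{\le2m}-q^2\|_{L^2(\nu)}=\|(P_sF-q^2)_{\le2m}\|_{L^2(\mu)}\le10e^{-k}.$$
The claim follows because $\mathbb E_\nu[q^2G]\ge0$.

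(b) *If $H$ depends on at most one coordinate, then $[H,G]=\mathbb E_\nu[G\,P_sH]$ and $[F,H]=\mathbb E_\mu[F\,P_sH]$.* The first identity holds because $P_sH$ has degree at most one. For the second, replace $\nu$ by $\mu$, and use that the projection and $P_s$ are self-adjoint.

Let $V$ be an output spike time. We regard $V$, $a$, $F_j$ and $G_j$ as functions on $\mathbb T^d$ by composing them with $X$. Both sides of (3.1) are finite sums of products of a function of $x$ and a function of $y$, so we may apply the bilinear form to them. With $x$ in the first slot and $y$ in the second, (a) and (b) give
$$\mathbb E_\mu V-\mathbb E_\nu V\le\mathbb E_\nu\langle a,P_sX-X\rangle+40\Lambda Me^{-k}.$$
With $y$ in the first slot and $x$ in the second, they give
$$\mathbb E_\nu V-\mathbb E_\mu V\le\mathbb E_\mu\langle a,P_sX-X\rangle+40\Lambda Me^{-k}.$$
Here $Me^{-k}\le1/T$.

In case (i), Taylor's formula gives $|P_s\psi-\psi|\le s\|\psi''\|_\infty/2$. Both expectations on the right are therefore at most $\Lambda s\|\psi''\|_\infty/2$.

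In case (ii), $a$ depends only on the bits $X$. Given these bits, each angle is uniform on its half circle, under both $\mu$ and $\nu$. The conditional expectation of $|P_sX_i-X_i|$ is at most the probability that adding $\sqrt sZ_i$ leaves this half circle, which is at most $\sqrt s$. Both expectations are therefore at most $\Lambda\sqrt s$.

Summing over the output neurons with the decoder weights, and inserting the value of $s$, completes the proof. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

A *min–average circuit* is a directed acyclic graph with a function $V_v\colon[0,1]^d\to[-1,1]$ at each node. At a source, $V_v$ is affine, with gradient of $\ell^1$ norm at most $1$. At any other node, one of the following holds, where $u$ ranges over the predecessors of $v$:

- $V_v=\min_u(V_u+c_u)$, with $c_u\in[0,1]$;
- $V_v=\sum_up_uV_u$, with $p_u>0$ and $\sum_up_u=1$.

Repeated predecessors are merged.

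**Lemma A.2.** *Consider a min–average circuit of depth $L$ without isolated nodes, in which all $p_u\ge p$. Let $\ell(v)$ be the length of the longest path ending at $v$, and let $\eta\in(0,1]$. There is a positive SNN on the same graph which, with the source functions as input spike times, satisfies $|t_v-V_v-5\ell(v)|\le\eta$ on the cube. Its weights lie in $[p/5,L/\eta]$ and its delays in $[0,5L+1]$.*

*Proof.* We show by induction that the error at $v$ is at most $\ell(v)\eta/L$.

At a minimum node, use weights $L/\eta$ and delays $c_u+5(\ell(v)-\ell(u))$. The neuron fires at most $\eta/L$ after the first arrival, as in [23, Lemma 5.1].

At an average node, use weights $p_u/5$ and delays $5(\ell(v)-1-\ell(u))$. All arrival times $r_u$ are then within $2$ of $5(\ell(v)-1)$. The time $5+\sum_up_ur_u$ is later than all of them, and so it solves (2.1). No new error is introduced. ∎

The next proposition is the core of the construction.

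**Proposition A.3.** *Let $\xi_1,\dots,\xi_n\colon[0,1]^d\to[-1,1]$ be affine, with gradients of $\ell^1$ norm at most $1$, and put $\beta_j(x)=\mathbf 1[\xi_j(x)>0]$. Let $\gamma\in(0,1]$ and $\lambda=\gamma/(2(n+1))$. Call $x$ clear if $|\xi_j(x)|\ge\gamma$ for all $j$. Let $\phi\colon\{0,1\}^n\to\{0,1\}$ have a circuit of size at most $S$ and depth at most $D$.*

*There is a min–average circuit with two sinks $V$ and $V^0$ such that*
$$0\le V-V^0\le\lambda\ \text{ on the cube},\qquad V(x)-V^0(x)=\lambda\,\phi(\beta(x))\ \text{ for clear }x.$$
*It has at most $Q(S,D)$ edges and depth at most $S^C$. Its averaging coefficients are at least $S^{-C}$, and each source is a constant or one of the functions $-\xi_j$.*

*Proof.* Put $h=\lceil\sqrt{\log S}\rceil\ge2$ and $m=\lceil\log S/\log h\rceil$. Let $\mathbb F$ be a field of prime order $q\in[12mhD,24mhD]$, and fix $H\subset\mathbb F$ with $\#H=h$. Set
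$$V^0=-\frac1{n+1}\sum_j(\xi_j)_+.$$

A *claim* is a statement about $\beta\in\{0,1\}^n$. A node $W$ *guards* a claim with *strength* $\kappa$ if the following hold:

- $W\ge V^0$ on the cube;
- $W(x)=V^0(x)$ whenever the claim holds for $\beta(x)$;
- $W(x)\ge V^0(x)+2\lambda\kappa$ whenever $x$ is clear and the claim fails for $\beta(x)$.

*Step 1: linear claims.* Fix $\alpha\in\mathbb F^n$. For $v\in\mathbb F$, define $W_{0,v}=\gamma\mathbf 1[v\ne0]$ and
$$W_{j,v}=\min_{b\in\{0,1\}}\Big(\frac j{j+1}W_{j-1,\,v-b\alpha_j}+\frac1{j+1}(-b\,\xi_j)\Big).$$
Unrolling the recursion gives
$$(n+1)(W_{n,v}-V^0)=\min_{b\in\{0,1\}^n}\Big(\sum_{j:\,b_j\ne\beta_j}|\xi_j|+\gamma\,\mathbf 1\Big[\sum_j\alpha_jb_j\ne v\Big]\Big).$$
Hence $W_{n,v}$ guards the claim $\sum_j\alpha_j\beta_j=v$ with strength $1$, using $O(nq)$ edges. The choice $\alpha=0$ yields a node that computes $V^0$, and a guard for the claim that is always false.

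*Step 2: two rules.* The minimum of guards of strength $\kappa$ guards the disjunction of their claims with strength $\kappa$. For an empty disjunction, we use the guard of the false claim.

Next, let $g_\beta$ be a univariate polynomial over $\mathbb F$, or a pair of them, of degree at most $2h$ and depending on $\beta$. Suppose that all claims $g_\beta(r)=v$ are guarded with strength $\kappa$. For each fixed candidate $g$, average the guards of the claims $g_\beta(r)=g(r)$ over $r\in\mathbb F$. Distinct candidates agree in at most $2h$ points, so this average guards the claim $g_\beta=g$ with strength $(1-2h/q)\kappa$.

Taking disjunctions, we obtain the *polynomial rule*: every claim determined by $g_\beta$ can be guarded with strength $(1-2h/q)\kappa$, using at most $2q^{4h+3}$ further edges.

*Step 3: encoding the circuit.* By inserting copy gates, arrange the Boolean circuit in layers $0,\dots,D$. Each layer has at most $S$ gates, layer $0$ holds $\beta$, and each later gate reads from the preceding layer. Label the gates of each layer by distinct points of $H^m$.

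For $o\in H^m$, let $I_o$ be the polynomial of degree less than $h$ in each variable that equals $1$ at $o$ and $0$ on the rest of $H^m$. Define
$$Y_\ell(z)=\sum_{o\text{ in layer }\ell}\operatorname{value}(o)\,I_o(z),\qquad z\in\mathbb F^m.$$
The claims $Y_0(z)=v$ are linear, so Step 1 guards them.

*Step 4: passing to the next layer.* Suppose that all claims $Y(z)=v$ are guarded, where $Y=Y_{\ell-1}$.

We first guard all claims $(Y(a),Y(b))=(v,v')$, by induction on the number of coordinates in which $a,b\in\mathbb F^m$ differ. If $a=b$, the claim is either already guarded or always false. Otherwise, choose a coordinate in which they differ, and replace it in both points by a variable $r$. This gives a pair of polynomials in $r$ that determines the claim. Its values are guarded by induction, so the polynomial rule applies. The induction has $m$ levels.

For a gate $o$ of layer $\ell$, let $o'$ and $o''$ be its predecessors, and let $\pi_o$ be the multilinear polynomial in two variables that computes it. Put
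$$\Omega_z(a,b)=\sum_oI_o(z)\,I_{o'}(a)\,I_{o''}(b)\,\pi_o\big(Y(a),Y(b)\big).$$
This polynomial has degree at most $2h$ in each of the $2m$ coordinates of $(a,b)$. Its sum over $H^{2m}$ is $Y_\ell(z)$. For $0\le i\le2m$, define
$$\Sigma_{z,i}(r_1,\dots,r_i)=\sum_{w\in H^{2m-i}}\Omega_z(r_1,\dots,r_i,w).$$
A claim $\Sigma_{z,2m}(a,b)=v$ is a disjunction of claims about $(Y(a),Y(b))$, so it is guarded. For $i<2m$, the value $\Sigma_{z,i}(r_1,\dots,r_i)$ is determined by the univariate polynomial $\Sigma_{z,i+1}(r_1,\dots,r_i,\cdot)$. After $2m$ further levels of the polynomial rule, all claims about $\Sigma_{z,0}=Y_\ell(z)$ are guarded.

*Step 5: the output.* There are $3mD$ levels in total, so the final strength is at least $1-6mhD/q\ge1/2$. Let $W^{(0)}$ and $W^{(1)}$ guard the claims that $Y_D$ equals $0$ and $1$, respectively, at the label of the output gate. Put
$$V=\min\{W^{(0)},\,W^{(1)}+\lambda\}.$$
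One of the two claims always holds, so $0\le V-V^0\le\lambda$. At a clear point, the guard of the false claim is at least $V^0+\lambda$. Hence $V-V^0=\lambda\phi(\beta)$ there.

Compute $V^0$ by a separate copy of Step 1, and delete all nodes that lead to neither $V$ nor $V^0$. All node values lie in $[-1,1]$, since every minimum has a term with $c_u=0$.

Each layer involves $q^{O(m)}$ claims, so there are $(n+D)q^{O(m+h)}$ edges. This is at most $Q(S,D)$, because
$$m+h=O(\log S/\log\log S)\qquad\text{and}\qquad\log q=O(\log D+\log\log S).$$
The depth is $O(n+mD)$, and all averaging coefficients are at least $\min\{1/q,1/(n+1)\}$. ∎

*Proof of Theorem 4.1.* (i) Apply Proposition A.3 with $\xi_j=x_j-1/2$ and $\gamma=1/2$. Every point of $\{0,1\}^d$ is clear. Apply Lemma A.2 with $\eta=\lambda/(2S)$, and let the decoder form $(V-V^0)/\lambda$, removing the constant offsets through its bias. The error is at most $1/S$, and the gain is at most $2/\lambda=8(d+1)$.

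(ii) A point of the cube may lie close to a quantization threshold, so we average over shifted grids. Put $J=dN$ and $\gamma=1/(2NJ)$. For each shift $\sigma\in\{0,\dots,J-1\}$, consider the $n=dN$ functions
$$\xi^\sigma_{i,l}(x)=x_i-\frac{l-1}N-\frac\sigma{NJ},\qquad1\le i\le d,\quad1\le l\le N.$$
Their sign bits determine $y_i=\sum_l\beta^\sigma_{i,l}$, and $|y_i/N-x_i|\le1/N$. Thus $|\hat f(y)/N-f(x)|\le2/N$ for every shift. Distinct thresholds are at least $2\gamma$ apart, so each coordinate prevents at most one shift from being clear. The fraction of shifts for which $x$ is not clear is therefore at most $d/J=1/N$.

For $1\le j\le N$, the function $\phi_j(\beta)=\mathbf 1[\hat f(y)\ge j]$ has a circuit of size $S^{O(1)}$ and depth $D+O(\log^2S)$. Passing to these bounds changes only the constant in $Q(S,D)$. Apply Proposition A.3 to each pair $(\sigma,j)$, and form
$$\tilde f=\frac1{JN\lambda}\sum_{\sigma,j}\big(V_{\sigma,j}-V^0_{\sigma,j}\big). \tag{A.3}$$
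This is an average over shifts of numbers in $[0,1]$, and each clear shift contributes $\hat f(y)/N$. Hence $|\tilde f-f|\le3/N$.

Lemma A.2 with $\eta=\lambda/(2N)$ adds an error of at most $1/N$. The decoder has $\ell^1$ norm
$$2/\lambda=8(dN+1)NJ\le16d^2N^3.$$
Each source uses at most two nonzero encoder entries. The bounds on size, depth and parameters follow from Proposition A.3 and Lemma A.2. ∎

*Proof of Corollary 4.2.* Fixed-point arithmetic with $S^{O(1)}$ bits evaluates the ReLU network at $y/N$ with error at most $1/(4N)$. Each layer requires a Boolean circuit of size $S^{O(1)}$ and depth $(\log S)^{O(1)}$. Clip the result to $[0,1]$ and round it to the nearest multiple of $1/N$. This gives a circuit as in Theorem 4.1(ii), of size $S^{O(1)}$ and depth $L(\log S)^{O(1)}$. Again, only the constant in $Q(S,L)$ changes. ∎

### A.5 Proof of Theorem 5.1

We use standard algebraic-geometry codes and their basic decoder [27].

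**Lemma A.4.** *For infinitely many multiples $n$ of $10$, there is a linear code in $\mathbb F_{256}^n$ of dimension at most $n/2+1$ with two properties:*

*(a) Any $n/5$ symbols of a uniform codeword are independent and uniform.*

*(b) A Boolean circuit of size $n^{O(1)}$ and depth $(\log n)^{O(1)}$ maps every word to a codeword and corrects any $n/5$ symbol errors.*

*Proof.* By [10], there are function fields over $\mathbb F_{256}$ of genus $g\to\infty$ with at least $(15-o(1))g$ rational places. Choose a multiple $n\ge14g$ of $10$ and distinct rational places $\mathfrak p_0,\dots,\mathfrak p_n$. Let $\mathcal L(a)$ be the space of functions whose only pole is at $\mathfrak p_0$, of order at most $a$. The code consists of the evaluations of $\mathcal L(n/2)$ at $\mathfrak p_1,\dots,\mathfrak p_n$. The dimension bound and (a) follow from the Riemann–Roch theorem, since $n/2-n/5\ge2g-1$.

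Suppose that $y$ differs from the evaluation of $u\in\mathcal L(n/2)$ in at most $n/5$ positions. Find a nonzero solution
$$(E,U)\in\mathcal L(n/5+g)\times\mathcal L(7n/10+g)$$
of the linear system $U(\mathfrak p_i)=y_iE(\mathfrak p_i)$, $1\le i\le n$. A solution exists: since $\dim\mathcal L(n/5+g)>n/5$, some $E\ne0$ vanishes at all error positions, and we may take $U=uE$.

For any solution, $U-uE$ has at least $4n/5>7n/10+g$ zeros. Hence $U=uE$ and $E\ne0$. At the more than $n/2$ places where $E$ does not vanish, we have $y_i=u(\mathfrak p_i)$. A second linear system therefore determines $u$.

Linear systems over a fixed finite field are solved by circuits of polynomial size and polylogarithmic depth [2, 22]. The circuit outputs the evaluation of the computed function, or zero if a step fails. ∎

*Proof of Theorem 5.1.* Write each symbol as eight bits by an $\mathbb F_2$-linear identification. This gives $\mathcal C\subset\{0,1\}^d$ with $d=8n$. Put $f=f_{\mathcal C}$.

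(i) The function $f$ is a minimum of $\#\mathcal C+1$ affine functions, with gradients of $\ell^1$ norm at most $1$. Use them as input spike times, and connect them to one neuron with weights $1/\varepsilon$ and zero delays.

(ii) Let $N=\lceil4/\varepsilon\rceil$. Given a grid point $x=y/N$, round it to $\{0,1\}^d$, decode it to a codeword $w$, and evaluate $\min\{1/100,\|x-w\|_{\ell^1}/d\}$.

If $f(x)<1/100$, the rounded point differs from the nearest codeword in at most $d/50<n/5$ bits, so the decoder finds that codeword. Otherwise, every codeword gives the value $1/100$. In both cases the result is $f(x)$.

This computation, with its result rounded to a multiple of $1/N$, has size $(dN)^{O(1)}$ and depth $(\log(dN))^{O(1)}$. Theorem 4.1(ii) gives the required SNN. Minima and averages are computed by ReLU networks of polynomial size, so (A.3) gives the ReLU network.

(iii) Let $b'$ be a uniform codeword, and define $\theta'$ by (A.2). By Lemma A.4(a), it is $T$-wise uniform with $T=n/5=d/40$. Let $\theta$ be uniform on $\mathbb T^d$. Then $f(\chi(\theta'))=0$. On the other hand, the probability that a uniform word lies within $n/5$ symbols of the code is at most
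$$256^{n/2+1}\cdot2^n\,256^{n/5}\cdot256^{-n}=2^{8-1.4n}\le\tfrac1{10}.$$
Hence $\mathbb Ef(\chi(\theta))\ge0.009$.

Fix a $C^2$ function $\psi\colon\mathbb T\to[0,1]$, independent of $d$, such that the mean of $|\psi-\chi|$ is at most $0.001$. Since $f$ is $1$-Lipschitz for $\frac1d\|\cdot\|_{\ell^1}$,
$$\mathbb Ef(\psi(\theta))-\mathbb Ef(\psi(\theta'))\ge0.007.$$
Let $\mathcal D$ be the equal mixture of the laws of $\psi(\theta)$ and $\psi(\theta')$. If $\mathbb E_{\mathcal D}|\mathsf R(\Psi)-f|\le1/400$, then the mean errors under the two laws sum to at most $0.005$. The two means of $\mathsf R(\Psi)$ thus differ by at least $0.002$. If $\Psi$ has $M$ synapses, Theorem 3.1(i) gives
$$0.002\le C\,\Gamma(\Psi)\,\frac{\log^{11/3}(Md)}{d^{2/3}}.$$
Solving for $M$ completes the proof. ∎
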